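# On the Complexity of Approximate Minimum Diameter Clustering in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of dividing a set of points in the euclidean plane into k clusters so that the largest cluster diameter is as small as possible. Since 1988 the best hardness of approximation factor for this problem has been 2cos 10° = 1.96961…, due to Feder and Greene. We prove that approximation is NP-hard within every factor below ρ = 1.97148…, the positive root of (4 − x²)(x + 1)² = 1. We also prove that ρ is the exact limit of the counting argument on which the reduction rests.

Keywords: NP-hard problems, approximation algorithms, diameter clustering.

## I. INTRODUCTION

A natural requirement on a clustering is that no two objects in the same cluster be very different. This paper studies how closely the best such clustering can be approximated when the objects are points in the plane.

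We use the terminology of Gonzalez [G1]. A *k-split* of a finite point set is a partition into nonempty *clusters* $B_1,\dots,B_k$. Its objective function value is

$$\max_{1\le \ell\le k}\ \max_{p,q\in B_\ell}|p-q| .$$

In the *k-2MM problem* the input is an integer k and a set of points in the euclidean plane, and a k-split of least value is sought. The *α-approximation problem* asks for a k-split whose value is at most α times the least one.

The main theorem of [G1] is that the k-2MM decision problem is NP-complete. The same paper announces a hardness factor of 1.36. Gonzalez [G2] and Hochbaum and Shmoys [HS] gave polynomial time 2-approximation algorithms for arbitrary metrics, and [G2] raised the hardness factor in the plane to √3. Feder and Greene [FG] raised it to 2cos 10°, and showed that 2 is optimal for the $L_1$ and $L_\infty$ metrics. Their euclidean bound is still the one quoted in recent work [FKKPZ, BCH]. The results of [FKKPZ] concern a different case, in which k is fixed and the dimension is large.

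Let φ be the unique angle between 0° and 10° such that 2 sin 3φ = 2cos φ − 1, and put

$$\rho=2\cos\varphi,\qquad b=\rho-1=2\sin3\varphi,\qquad h=\cos3\varphi=\sqrt{1-b^2/4}.$$

The identity sin 3φ = (4cos²φ − 1) sin φ gives (4 − ρ²)(ρ + 1)² = 1. Numerically, φ ≈ 9.687°, ρ = 1.97148… and h = 0.8741….

Our reduction borrows two ideas. Bounding the number of clusters by allowing at most three points in each comes from [G1]. Starting from planar vertex cover, with wires for edges and junctions for vertices, comes from [FG]. We also widen each wire where it meets a junction. At an equilateral triangle this device gives exactly the constant of [FG], and we claim no novelty for it.

The new ingredient is the junction. To exceed 2cos 10° we attach each wire to a triangle at an angle smaller than 60°, which cannot be done at all three corners of one triangle. We therefore use a large, slightly deformed piece of the kagome lattice, in which each boundary triangle carries only one wire.

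Section II proves that the k-2MM α-approximation problem is NP-hard for all α < ρ (theorem 1). Section III proves that the counting argument admits no junction beyond ρ (theorem 2). The complexity of approximation for ρ ≤ α < 2 remains open.

## II. The Complexity of the k-2MM Approximation Problem

We reduce from the following problem, which is NP-complete [GJ].

> **Planar Vertex Cover (PVC3):** Given a planar graph G of maximum degree at most three and an integer c, decide whether some set of at most c vertices meets every edge.

Fix 0 < ε < 0.1. Two points are *near* if their distance is at most 1 + ε, and *far* if it is at least ρ − ε. A *triple* is a set of three pairwise near points. Points are allowed to coincide until the last step of the reduction.

The junction will be colored with three colors so that points of the same color are far. We first describe a family of periodic patterns (lemma 1) and attach wires along one side of a pattern (lemma 2). Different sides need different patterns, so we pass slowly from one pattern to another (lemma 3). The resulting junction (lemma 4) is then used in the reduction (theorem 1).

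### The patterns

Let Λ be the triangular lattice with unit spacing. The kagome lattice is K = Λ ∖ 2Λ. The *color* of a point of K is its coset modulo 2Λ, so there are three colors. A *triangle* of K is a unit equilateral triangle with all its vertices in K.

For a large integer n, take an equiangular hexagon with vertices in 2Λ, with sides in the directions of the unit vectors of Λ, and with side lengths alternately 2n and 2n − 2. Let Ω be its Minkowski sum with the hexagon spanned by the six unit vectors of Λ. The sides of Ω are alternately *long* (length 2n + 1) and *short* (length 2n − 1). We call K ∩ Ω the *core*.

At a corner v of Ω, let $e_1$ and $e_2$ be the unit vectors pointing along the long and the short side. They make an angle of 120°, and $v+e_1+e_2\in2\Lambda$. Use coordinates (x,y) for the point $v+xe_1+ye_2$. Then K consists of the integer pairs that are not both odd, and the color is given by the two parities. The triangles of K are

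$$\{p,\ p+e_1,\ p-e_2\}\quad(\text{type 1}),\qquad \{p,\ p-e_1,\ p+e_2\}\quad(\text{type 2}),$$

where both coordinates of p are even. Every point of K lies in exactly one triangle of each type. The types are the two orientations of a triangle, type 1 being the one that points outward across the long sides. Thus they do not depend on v.

The triangles with one vertex in y < 0 and another in y ≥ 0 are {(2i,0), (2i+1,0), (2i,−1)}. The sides of Ω have odd length. Hence a triangle that meets the core either lies in it, or has exactly two vertices in it, both on one side of Ω. We call such a pair of vertices a *base*. A long side has n + 1 bases, all in triangles of type 1. A short side has n bases, all in triangles of type 2.

Take parameters m ∈ [b,1] and κ ∈ [0,1]. Turn $e_1$ and $e_2$ toward each other through equal angles to obtain unit vectors $f_1,f_2$ with $f_1\cdot f_2=-m/2$. The angle between these is at least 90° + 3φ > 119°, so each vector turns by less than 0.5°. Put

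$$\lambda=b+\kappa(m-b),\qquad \mu=b+(1-\kappa)(m-b).$$

Write $\bar x,\bar y\in\{0,1\}$ for the parities of x and y. The *pattern* $\Pi=\Pi_{v,m,\kappa}$ maps (x,y) ∈ K to

$$\frac\rho2v+\Big[\frac\rho2x+\Big(\lambda-\frac\rho2\Big)\Big(\bar x-\frac13\Big)\Big]f_1+\Big[\frac\rho2y+\Big(\mu-\frac\rho2\Big)\Big(\bar y-\frac13\Big)\Big]f_2. \tag{1}$$

In words, a step from x to x + 1 becomes $\lambda f_1$ for even x and $(\rho-\lambda)f_1$ for odd x. Steps in y behave in the same way, with μ and $f_2$.

**Lemma 1:**

(a) Π maps distinct points of the same color to points at least ρ apart.

(b) Π maps every triangle to a set of diameter at most 1.

(c) If m = 1, then Π does not depend on the corner v.

**Proof:** (a) The images differ by $\rho(if_1+jf_2)$, with i and j integers that are not both zero. We have $|if_1+jf_2|^2=i^2+j^2-mij\ge i^2+j^2-|ij|\ge1$.

(b) Up to translation, the images are

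$$\{0,\ \lambda f_1,\ -(\rho-\mu)f_2\}\quad\text{and}\quad\{0,\ -(\rho-\lambda)f_1,\ \mu f_2\}.$$

Their diameters are convex functions of κ, and the cases κ = 0 and κ = 1 are symmetric. So let κ = 0, which gives λ = b and μ = m. The first set lies in the convex hull of $\{0,mf_1,-f_2\}$, and the second is $\{0,-f_1,mf_2\}$. Both of these triangles have sides m, 1, 1.

(c) Here $f_i=e_i$ and λ − ρ/2 = −(μ − ρ/2) = (κ − ½)(1 − b). Let g(p) be the centroid of the type 1 triangle containing p. Then $p-g(p)=(\bar x-\frac13)e_1-(\bar y-\frac13)e_2$, so

$$\Pi(p)=\tfrac\rho2\,p+(\kappa-\tfrac12)(1-b)\,(p-g(p)).$$

This expression does not involve v. □

### The ports

Suppose that the two points of a base have been placed at $a_-$ and $a_+$. Use orthonormal coordinates with the origin at their midpoint, the horizontal axis pointing toward $a_+$, and *height* measured outward. Given a vector u, the *port* on this base with direction u consists of

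$$t=(0,h),\qquad r_\pm=(\pm\sin\varphi,\ h+\cos\varphi),\qquad z_j=(0,h+\rho)+ju\quad(j=0,1,2,\dots).$$

We put one point at $z_j$ when j is even, and two when j is odd. We call t the *apex*, and the sequence of the $z_j$ the *ray*.

```
              :
              z1      (two points)
              |
              z0
             /  \
           r-    r+
             \  /
              t
            /   \
          a- --- a+
```
Figure 1. A port and its base.

The apex and the even $z_j$ receive the color missing from the base. The point $r_+$ receives the color of $a_-$, and $r_-$ that of $a_+$. The two points at an odd $z_j$ receive the two colors of the base.

The *sites* of the port are $t,\ \{r_-,r_+\},\ z_0,\ z_1,\dots$, in this order. They are alternately *single* and *double*.

**Lemma 2:** Let Π be a pattern with κ = 0, and let u be a unit vector within 1° of the outward normal of $f_1$. Take the image under Π of the part y ≥ 0 of K. For every integer i, add a port with direction u on the image of {(2i,0), (2i+1,0)}. Then points of the same color are at least ρ apart. A base together with its apex has diameter 1, and so does the union of two consecutive sites of a port.

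By symmetry, the same holds for κ = 1 along the line x = 0.

**Proof:** Since λ = b, we have $a_\pm=(\pm\sin3\varphi,0)$. The statements about diameters follow from the coordinates.

Consecutive ports, with their colors, are translates by $\rho f_1$. So two port points of the same color either differ by a nonzero multiple of $\rho f_1$, or occupy positions at least two apart in the order of sites. Each step in that order gains height at least cos φ. In both cases the distance is at least ρ.

It remains to compare a port point with the image of a lattice point. These images have height at most 0, which settles the case of the $z_j$. Images with y ≥ 2 have height less than −1.7, so they are more than ρ away from every port point. Two cases are left.

*The points $r_\pm$ and the row y = 0.* Since b/2 + sin φ < ρ/2, the closest point of this row with the color of $r_+$ is $a_-$. We have

$$|r_+-a_-|^2=(\sin\varphi+\sin3\varphi)^2+(\cos\varphi+\cos3\varphi)^2=2+2\cos2\varphi=\rho^2 .$$

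The case of $r_-$ is symmetric.

*The apex and the row y = 1.* This row consists of the points $a_-+mf_2+i\rho f_1$. Its height is $-m\sqrt{1-m^2/4}\le-bh$, so its vertical distance from t is at least ρh. The horizontal distance from t to $a_-+mf_2$ is (b + m²)/2. This is at most ρ/2, so no point of the row is closer. It is also at least (b + b²)/2 = ρb/2. The distance is therefore at least $\rho\sqrt{h^2+b^2/4}=\rho$. □

### The junction

Lemma 2 requires κ = 0 on the long sides and κ = 1 on the short sides. The two requirements agree at a corner if m = b there, because κ then has no effect. Away from the corners we take m = 1, so that the six coordinate systems agree. We interpolate by the standard device of a logarithmic cutoff.

For p ∈ Ω, let R(p) be the distance from p to a nearest corner v(p). Let $d_1(p)$ and $d_2(p)$ be its distances to the union of the long sides and to the union of the short sides. Define

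$$m(p)=b+(1-b)\min\Big\{1,\ \frac{\log(1+R(p))}{\log(1+n/2)}\Big\},\qquad \kappa(p)=\frac{d_1(p)}{d_1(p)+d_2(p)}.$$

At a corner, κ may be given any value in [0,1]. Write $\Pi_p=\Pi_{v(p),m(p),\kappa(p)}$, and place each core point p at

$$X(p)=\Pi_p(p).$$

In the next two lemmas all asymptotic estimates are for n → ∞ and are uniform in the points.

**Lemma 3:** Let p and q be core points.

(a) For every constant C, if |p − q| ≤ C then $X(q)=\Pi_p(q)+o(1)$.

(b) For large n, $\big|X(p)-X(q)-\frac\rho2(p-q)\big|\le0.02\,|p-q|+O(1)$.

**Proof:** (a) If v(p) ≠ v(q), then m(p) = m(q) = 1 for large n. By lemma 1(c) we may therefore always use the corner v(p) for both points. With R = R(p), we have

$$|m(p)-m(q)|=O\Big(\frac1{(1+R)\log n}\Big),\qquad m(p)-b=O\Big(\frac{\log(1+R)}{\log n}\Big).$$

A long side and a short side either meet at 120° or are opposite. In both cases we get $d_1(p)+d_2(p)\ge R/2$. Since $d_1$ and $d_2$ are 1-Lipschitz and 0 ≤ κ ≤ 1, it follows that |κ(p) − κ(q)| = O(1/(1+R)).

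Consequently λ and μ differ by O(1/log n) between the two patterns. The vectors $f_i$ differ by O(1/((1+R) log n)), and their coefficients in (1) are O(1+R). Hence $\Pi_q(q)-\Pi_p(q)=O(1/\log n)$.

(b) By (1), $X(p)=\frac\rho2(p+E(p))+O(1)$, where

$$E(p)=x(f_1-e_1)+y(f_2-e_2)$$

is evaluated at the corner v(p) with m = m(p). This formula defines a continuous function on all of Ω, which vanishes where R ≥ n/2.

For fixed m, its Lipschitz constant is less than 0.018, because $|f_i-e_i|<0.009$ and $|x|+|y|\le2|xe_1+ye_2|$. The variation of m adds O(1/log n) to the local Lipschitz constant, as in (a). Since Ω is convex, E is 0.02-Lipschitz for large n. □

On each side of Ω, number the bases i = 1, 2, … counterclockwise. Let τ be the counterclockwise unit tangent of the side and ν its outward unit normal. On the image under X of the i-th base, put a port with direction

$$u=\nu+(i/n^2)\,\tau .$$

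The image of the core, together with all these ports, is the *star*. The *triangles of the star* are the images of the triangles in the core, and the bases with their apexes. They keep their types.

**Lemma 4:** For sufficiently large n, every triangle of the star is a triple, any two consecutive sites of a port form a triple, and any two points of the star with the same color are far.

**Proof:** A port depends continuously on its base and its direction. Also u = ν + o(1), and ν is within 0.5° of the outward normal in each pattern used along that side. The statements about triples therefore follow from lemmas 1(b), 2 and 3(a). Now take two points of the same color.

*Case 1: both lie on rays of the same side.* On a single ray they are at least 2 apart. Otherwise, let them be at $z_j$ in port i and at $z_l$ in port i′ > i. Let Δ be the vector from the point $z_0$ of port i to that of port i′, and put T = τ·Δ.

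For consecutive ports, lemma 3(a) gives Δ = ρf + o(1), where f is a unit vector within 0.5° of τ. Summing these vectors, we obtain in general

$$|\Delta|\ge\rho-o(1),\qquad T\ge1.9,\qquad|\nu\cdot\Delta|\le0.01\,T.$$

The two points differ by

$$\Delta+(l-j)\nu+\frac{li'-ji}{n^2}\,\tau .$$

If l = j, this vector is at least as long as Δ. If l ≠ j, the colors force |l − j| ≥ 2. Since li′ − ji ≥ (l − j)i, the τ-component is at least T − 0.01|l − j|. The ν-component has absolute value at least |l − j| − 0.01T. These two bounds add up to more than 3.8, so the distance exceeds 2.

*Case 2: all other pairs.* We may assume that the distance is less than 2. Write the points as

$$X(p)+ju+O(1)\quad\text{and}\quad X(q)+lu'+O(1).$$

For a port point, p (or q) is an endpoint of its base. The index j (or l) is zero unless the point is on a ray. Let ν and ν′ be the normals of the sides concerned; a term with index zero is omitted.

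Either one index is zero, or ν and ν′ make an angle of at least 60°. Hence |jν − lν′| ≥ (j + l)/2. Convexity of Ω gives (p − q)·(jν − lν′) ≥ 0. Using lemma 3(b) for the second inequality, we get

$$\max\Big\{\frac\rho2|p-q|,\ \frac{j+l}2\Big\}\le\Big|\frac\rho2(p-q)+j\nu-l\nu'\Big|\le0.02|p-q|+o(1)(j+l)+O(1).$$

Thus |p − q|, j and l are bounded by an absolute constant. By lemma 3(a) we may compute the distance within a single pattern, with error o(1).

If both points come from the core, lemma 1(a) applies. If one is in a port and the other comes from the core or from a port of the same side, lemma 2 applies to the pattern at the base of that port.

Finally, suppose that the points are in ports of different sides. Then p and q are within a bounded distance of a common corner v. We use $\Pi_v$, for which m = λ = μ = b. In this pattern the ports of the two sides are mirror images in the line L through $\Pi_v(v)$ with direction $f_1+f_2$.

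Measure a horizontal coordinate s ≥ 0 from $\Pi_v(v)$ along either side, and let H ≥ 0 be the height over that side. The distance from L is s sin β + H cos β, where 59.5° < β < 60°. This is at least 0.86s + 0.5H.

For the first apex, (s,H) = (b/2, h), and the distance exceeds 0.85. Among the other port points it is least at (b/2 − sin φ, h + cos φ), where it exceeds 1.2. So port points on opposite sides of L are more than 2 apart, unless both are first apexes. Those two have the colors of (0,−1) and (−1,0), which are different. □

From now on n is fixed. It depends only on ε.

### The reduction

**Theorem 1:** For every fixed α with 1 ≤ α < ρ = 1.97148…, the k-2MM α-approximation problem is NP-hard. This holds even for distinct points with polynomially bounded integer coordinates.

**Proof:** Choose ε so that α(1 + 3ε) < ρ − 3ε. Let (G,c) be an instance of PVC3, with c at most the number of vertices.

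A planar graph of maximum degree at most four can be drawn in polynomial time on a square grid of polynomial size, with vertices at grid points and edges along internally disjoint grid paths [V, TT]. Take such a drawing of G. We replace each grid point that it uses by an M × M square *tile*, where M is a large even integer depending only on ε.

*Vertex tiles.* The rays of the star have distinct directions. In cyclic order they form six groups, of sizes alternately n + 1 and n. In a unit square, draw segments of length 1/4 from the center in these directions.

Join the n segments of each short side, by nested arcs, to the nearest n segments of the next long side. Three segments remain, one from each long side, and none is enclosed by these arcs. For each edge at the vertex, continue one of the three to the midpoint of the appropriate side of the square, arriving perpendicularly.

Choose all these arcs simple, pairwise disjoint and continuously differentiable, and let them continue the segments tangentially. Except at their ends, they lie inside the square and outside the central disk of radius 1/4.

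Magnify the picture by M and put the star at its center. The true rays are parallel to the drawn segments, at bounded distance from them. Cut each ray within a bounded distance of the end of its segment. Make its last site single if an arc continues it, and double otherwise. Adjust the arcs to start tangentially at these last sites. Before magnification this changes their positions and tangents by only O(1/M).

*Edge tiles.* These contain one smooth arc joining the midpoints of two sides and perpendicular to both.

*New sites.* Divide each arc into an even number of pieces of equal length 1 − O(1/M). Put double and single sites alternately at the division points, with single sites at both ends. A new double site consists of two coincident points. Adjacent tiles share the site on their common side.

There are finitely many kinds of tile. As M grows, bounded portions of the arcs become straight, and the distances between different arcs tend to infinity. So for large M:

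(i) Consecutive sites form a triple, and every new site is far from all points outside itself and its two neighboring sites.

The two neighbors of a new site are far from each other, since at least one of them is new. Different stars are also far apart. Together with lemma 4, this gives:

(ii) A set containing no far pair has at most three points.

Each edge e of G is now a *wire*, that is, a sequence of sites running between apexes of two stars. Choose one of its single sites on a tile boundary, and call it the *terminal* $s_e$. Cutting the wires at the terminals divides the other points into sets $Q_w$, one for each vertex w of G. By (i):

(iii) Points in different sets $Q_w$ are far. The terminal of an edge ww′ is far from all other points outside $Q_w\cup Q_{w'}$.

There are two useful ways to cluster $Q_w$. In describing them, we follow every wire from its apex on a long side. The wire ends at an apex of a short side, at a terminal, or at the double site where an unused ray was cut.

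*First way.* Take the triangles of type 2, and pair the sites of each wire starting with its first site. The triangles cover the core and the apexes of the short sides. The pairs cover the rest of $Q_w$. This partitions $Q_w$ into $k_w=|Q_w|/3$ triples.

*Second way.* Take the triangles of type 1, and pair the sites of each wire starting with its second site. The last double site of an unused ray forms a cluster by itself. This covers $Q_w$ and the terminals of all edges at w. If a fictitious terminal is added to each unused ray, every cluster has three points and there are $|Q_w|+3$ points in all. So the number of clusters is $k_w+1$.

Put $k=c+\sum_wk_w$.

**Claim:** If G has a vertex cover of size at most c, there is a k-split of value at most 1 + ε. If there is a k-split of value less than ρ − ε, then G has such a cover.

**Proof:** Given a cover, use the second way at its vertices and the first way elsewhere. Every point is covered, and at most k clusters are used. If a terminal occurs twice, delete one occurrence. Then subdivide clusters until there are exactly k.

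Conversely, take a k-split of value less than ρ − ε. By (ii) and (iii), each cluster has at most three points and meets at most one $Q_w$. So at least $k_w$ clusters meet $Q_w$. Let W be the set of vertices for which more than $k_w$ do.

For w ∉ W, the clusters meeting $Q_w$ are contained in it. Thus, if an edge e has no endpoint in W, then $\{s_e\}$ is a cluster, by (iii). If there are a such edges, then

$$k\ge\sum_wk_w+|W|+a.$$

Adding one endpoint of each such edge to W gives a vertex cover of size at most c. This proves the claim.

Finally, in each kind of tile, move every point by less than ε so that all points are distinct and rational. The midpoints of the sides stay fixed. The resulting tiles are finite objects depending only on α, so the instance can be written down in polynomial time. Multiplication by a fixed common denominator gives polynomially bounded integer coordinates.

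Before this scaling, the optimal value is at most 1 + 3ε if G has a cover of size at most c, and at least ρ − 3ε otherwise. An α-approximation distinguishes the two cases. □

## III. The Limit of the Counting Argument

The proof of theorem 1 bounds the number of clusters by giving each point weight 1/3. One might hope to do better with other weights or another junction. We show that, in the following sense, this is impossible.

For D > 1, a *D-tight pair* consists of a finite set of points in the plane, with positive weights, and two partitions of that set such that:

1. every subset of diameter less than D has weight at most 1;
2. every cluster of either partition has diameter at most 1 and weight exactly 1.

The weights certify that neither partition can be replaced by one with fewer clusters, even if all diameters below D are allowed. The *degree* of a cluster is the number of clusters of the other partition that it meets. The pair *branches* if some cluster has degree at least three. Without branching, the two partitions differ only along disjoint cycles of clusters, that is, along closed wires with no junction.

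**Theorem 2:** A branching D-tight pair exists for every D with 1 < D < ρ, and for no D > ρ.

**Proof:** Let D < ρ. Apply the construction of theorem 1 to the graph of the cube, which is planar, cubic and bipartite. Each side of the bipartition covers every edge exactly once, and so gives a partition into three-point clusters. A triangle in the core of a star has degree three. Give every point weight 1/3 and scale by 1/(1 + 3ε). For small ε the result is a branching D-tight pair.

Now suppose that a branching D-tight pair exists with D > ρ. Decreasing D if necessary, write D = 2cos ψ with 0 < ψ < φ.

Let A and B be unequal intersecting clusters, and let a ∈ A ∖ B. The set B ∪ {a} has weight greater than 1. So there is a point $a^*\in B\setminus A$ with $|a-a^*|\ge D$. Every point of A ∩ B is within distance 1 of both a and $a^*$. This has two consequences.

(A) Every point of A ∖ B is at distance at least D − 1 from every point of A ∩ B.

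(B) The set A ∩ B has diameter at most 2 sin ψ. Indeed, A ∖ B is nonempty because A and B have equal weight, and by the parallelogram law A ∩ B lies within sin ψ of the midpoint of a and $a^*$.

**Claim:** If A has degree at least three, so does every cluster B of the other partition that meets A.

**Proof:** If B had degree one, it would be contained in A and hence equal to A, which is impossible. Suppose that B meets exactly two clusters, A and A′.

Take the origin in A ∩ B. Choose $a_1,a_2\in A\setminus B$ lying in different clusters of the partition containing B, and let $a_1^*,a_2^*\in B\setminus A$ be as above. By (A), $|a_1-a_2|\ge D-1$. Since B ∖ A = B ∩ A′, (B) gives $|a_1^*-a_2^*|\le2\sin\psi$.

Consider vectors x and y of length at most 1 with |x + y| ≥ D, and a unit vector e. Write e·x = sin θ and e·y = sin θ′, with both angles in [−90°, 90°]. Then

$$D^2\le(\sin\theta+\sin\theta')^2+(\cos\theta+\cos\theta')^2=4\cos^2\frac{\theta-\theta'}2,$$

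so θ ≤ θ′ + 2ψ. Hence e·x ≤ F(e·y), where

$$F(s)=\begin{cases}s\cos2\psi+\sqrt{1-s^2}\,\sin2\psi,&-1\le s\le\cos2\psi,\\ 1,&\cos2\psi\le s\le1.\end{cases}$$

The function F is concave and nondecreasing. Let e be the unit vector in the direction of $a_1-a_2$. Apply the inequality to $(a_1,-a_1^*,e)$ and to $(a_2,-a_2^*,-e)$. This gives

$$|a_1-a_2|\le F(-e\cdot a_1^*)+F(e\cdot a_2^*)\le2F\Big(\frac{e\cdot(a_2^*-a_1^*)}2\Big)\le2F(\sin\psi)=2\sin3\psi .$$

But 2 sin 3ψ < 2 sin 3φ = ρ − 1 < D − 1. This contradiction proves the claim.

Let S be the union of all clusters of degree at least three, and let p be a vertex of its convex hull. By the claim, both clusters A and B containing p have degree at least three, and so lie in S. Choose $a_1,a_2,a_1^*,a_2^*$ as above, and take the origin at p.

By (A), the triangle $p\,a_1a_2$ has all its sides between 0.97 and 1. Its angle at p is therefore between 50° and 70°. Since $|a_i|,|a_i^*|\le1$ and $|a_i-a_i^*|\ge2\cos\psi$, the direction of $a_i^*$ is within 2ψ < 20° of that of $-a_i$.

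Consecutive directions among $a_1,a_2,a_1^*,a_2^*$ thus differ by at most 150°. This puts p in the interior of the convex hull of S, a contradiction. □

Theorem 2 concerns this method of proof only. It does not provide an approximation algorithm, and it does not exclude a reduction of another kind.
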